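# An over-relaxed generalized Newton method with order-optimal error for operator inclusions in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $Fx+Gx+Tx\ni 0$ in a real Hilbert space, where $F$ is Fréchet differentiable, $G$ is maximal monotone and $T$ is Lipschitzian. Under a strict Kantorovich condition, the sharp majorant bound for the Newton method with frozen derivative has order $\gamma^n$. We show that over-relaxing the first step lowers the error to $O(\gamma^n/\sqrt n)$. If the derivative is Lipschitzian and may be updated, and the Lipschitz constant of $T$ is positive, the classical order $q^n$ is likewise lowered to $q^n/\sqrt n$. In infinite dimension, both orders are optimal among all deterministic methods using the corresponding information. For $T=0$ and a frozen derivative, the leading constant is optimal too. When the Kantorovich condition holds with equality, the frozen method converges linearly on each problem and has optimal worst-case order $1/n$. These results improve the main theorem of Sahu and Singh [Filomat 26 (2012) 1055–1063].

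*2020 Mathematics Subject Classification.* Primary 49M15; Secondary 65J15, 65Y20.

*Keywords.* Generalized Newton method, maximal monotone operators, Kantorovich theorem, over-relaxation, minimax error.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $D\subseteq H$ is a closed convex set with interior $D_0\neq\emptyset$, and $B_r[x]$ is the closed ball with centre $x$ and radius $r$. The Fréchet derivative of $F$ at $x$ is written $F'_x$. For positive sequences, $a_n\asymp b_n$ means that $a_n/b_n$ lies between two positive constants for all large $n$.

**Definition 1.1.** An operator $G:H\to2^H$ is *monotone with modulus* $K_0\ge0$ if
$$\langle y_2-y_1,x_2-x_1\rangle\ge K_0\|x_2-x_1\|^2\quad\text{whenever } y_1\in Gx_1,\ y_2\in Gx_2 .$$
It is *maximal monotone* if, in addition, it has no proper extension that is monotone with modulus $0$.

Let $F:D\to H$ be continuous on $D$ and differentiable on $D_0$. Let $T:D\to H$ be Lipschitzian with constant $L\ge0$, and let $G$ be maximal monotone. Our problem is to
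$$\text{find } x\in D \text{ such that } Fx+Gx+Tx\ni0. \tag{1}$$
Variational inequalities arise when $G$ is a normal cone or, more generally, a convex subdifferential.

We use the following conditions at a point $x_0\in D_0$, where $\beta,K>0$.

1. $\|Fx_0+Tx_0+y_0\|\le\beta$ for some $y_0\in Gx_0$.
2. $\langle F'_{x_0}x,x\rangle\ge\eta\|x\|^2$ for all $x\in H$, the operator $G$ has modulus $K_0$, and $\sigma:=\eta+K_0>0$.
3. The numbers $c=L/\sigma$, $d=\beta/\sigma$, $\kappa=K/\sigma$ and $h=\kappa d$ satisfy $c<1$ and $h\le(1-c)^2/2$.
4. $B_r[x_0]\subseteq D_0$, and $\|F'_x-F'_{x_0}\|\le K\|x-x_0\|$ on $B_r[x_0]$.

We call these conditions (C1)–(C4). The radius $r$ and the other constants are
$$\delta=\sqrt{(1-c)^2-2h},\quad r=\frac{1-c-\delta}{\kappa},\quad r_1=\frac{1-c+\delta}{\kappa},\quad \gamma=c+\kappa r=1-\delta .$$
When $L>0$ we also put $q=c/(c+\delta)$. The numbers $r\le r_1$ are the fixed points of
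$$\varphi(t)=d+ct+\tfrac12\kappa t^2 .$$

The generalized Newton operator and its frozen version are
$$Nx=(F'_x+G)^{-1}(F'_xx-Fx-Tx),\qquad Ax=(F'_{x_0}+G)^{-1}(F'_{x_0}x-Fx-Tx).$$
Uko [14] studied these iterations for $T=0$. Sahu and Singh [12] allowed $T\ne0$ and iterated the $S$-operator $A[(1-\alpha)I+\alpha A]$, which costs two evaluations of $A$. The convergence assertion of their main theorem, with the constants used in its proof, is as follows.

**Theorem 1.2** ([12, Theorem 2.5]). *Assume (C1)–(C4) with $\delta>0$, and let $F'$ be $K$-Lipschitzian on $B_r[x_0]$. For $\alpha\in(0,1)$, the $S$-iterates starting at $x_0$ converge to the unique solution of (1) in $B_r[x_0]$. The $n$-th iterate has error at most $(d/h)\rho^n$, where $\rho=\gamma(1-\alpha+\alpha\gamma)$.*

Since $\rho>\gamma^2$, this bound is weaker at equal cost than the bound for plain iteration of $A$. The best a priori estimates known to us come from majorizing sequences. For iteration of $A$ they give the error bound
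$$r-t_n,\qquad\text{where } t_0=0,\quad t_{n+1}=\varphi(t_n). \tag{2}$$
This has order $\gamma^n$ if $\delta>0$ and order $1/n$ if $\delta=0$. For iteration of $N$ with $L,\delta>0$, the majorant bound has order $q^n$. See Potra and Pták [10], Zabrejko and Nguen [15] and Dubin [4] for equations. For Kantorovich-type theorems for inclusions, see Argyros and George [1], Cibulka et al. [3] and Roubal [11]. Centre-Lipschitz conditions such as (C4), and existence when $\delta=0$, are familiar from this literature.

The majorant bounds are attained on a scalar equation (Remark 2.7), so a finer analysis of the same iterations cannot improve them. Moreover, Picard iteration is exactly optimal for general contractions when the error is measured against the initial error; see Nemirovsky and Yudin [8] and Jang and Ryu [5]. For the residual, the optimal method is due to Park and Ryu [9].

We show that the majorant bounds can nevertheless be beaten by an unbounded factor. Convergence is slowest when the solution is near the boundary of $B_r[x_0]$. In a Hilbert space, such a solution must be near the point where the ray from $x_0$ through $Ax_0$ meets the boundary. This suggests lengthening the first step.

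**Algorithm 1.3.** Put
$$x_1=x_0+\frac rd\,(Ax_0-x_0),\qquad x_{n+1}=Ax_n\quad(n\ge1).$$

**Algorithm 1.4.** Fix $m\ge1$ and compute $x_1,\dots,x_m$ by Algorithm 1.3. For $n\ge m$, let $x_{n+1}$ be the metric projection of $Nx_n$ onto $B_r[x_0]$.

For scalar equations, stepping to the root of a quadratic model is an old idea, found in the methods of Euler and Cauchy. When $c=\delta=0$ we have $r/d=2$, which is Schröder's factor for a double root. Our contribution is the effect of this step on the worst-case error in Hilbert space (Section 2), together with matching lower bounds for deterministic methods in infinite dimension (Section 3).

## 2. Convergence analysis

Put $\mu=r/d$ and $\nu=1-d/r$. From $\varphi(r)=r$ we obtain
$$\nu=c+\frac{\kappa r}2=\frac{\gamma+c}2\le\gamma,\qquad \frac1\mu=1-\nu=\delta+\frac{\kappa r}{2},\qquad 2\nu\kappa r=\gamma^2-c^2. \tag{3}$$
In particular, $\mu>1$ and $\mu\kappa r\le2$. For $t=r-\varepsilon$ we have
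$$\varphi(t)-t=\tfrac12\kappa(r-t)(r_1-t)=\delta\varepsilon+\tfrac12\kappa\varepsilon^2. \tag{4}$$

The first two lemmas are standard (compare [12, 14]).

**Lemma 2.1.** *Let $S$ be a bounded linear operator with $\langle Sx,x\rangle\ge\eta'\|x\|^2$ for all $x$, where $\eta'+K_0>0$. Then $(S+G)^{-1}$ is single-valued, defined on $H$, and Lipschitzian with constant $1/(\eta'+K_0)$.*

*Proof.* By Minty's theorem, a monotone operator is maximal if and only if its sum with $\lambda I$ is onto for some, equivalently every, $\lambda>0$. Hence $G-K_0I$ is maximal monotone. Adding the continuous, everywhere defined monotone operator $S-\eta'I$ preserves maximality (see [2]). Thus $S+G$ is the sum of $(\eta'+K_0)I$ and a maximal monotone operator, and the assertion follows. □

**Lemma 2.2.** *Assume (C1)–(C4). Then $\|Ax_0-x_0\|\le d$, and*
$$\|Ax-Ay\|\le\Big(c+\frac\kappa2\big(\|x-x_0\|+\|y-x_0\|\big)\Big)\|x-y\| \tag{5}$$
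*for $x,y\in B_r[x_0]$. The operator $A$ maps this ball into itself, and (1) has a solution in it. If the inequality in (C4) holds on $D_0$, then (5) holds on $D$, and (1) has no solution with $r<\|x-x_0\|<r_1$.*

*Proof.* Since $x_0=(F'_{x_0}+G)^{-1}(F'_{x_0}x_0+y_0)$, Lemma 2.1 gives $\|Ax_0-x_0\|\le d$. At the point $(1-s)x+sy$, the derivative of $F-F'_{x_0}$ has norm at most $K((1-s)\|x-x_0\|+s\|y-x_0\|)$. The mean value inequality and Lemma 2.1 give (5). If the inequality in (C4) holds on $D_0$, this argument applies there, and (5) extends to $D$ by continuity.

Taking $y=x_0$ gives $\|Ax-x_0\|\le\varphi(\|x-x_0\|)$, so $B_r[x_0]$ is invariant. The solutions of (1) are the fixed points of $A$, and (4) therefore excludes solutions with $r<\|x-x_0\|<r_1$.

Finally, (5) and induction give $\|A^{n+1}x_0-A^nx_0\|\le t_{n+1}-t_n$. Since $t_n\uparrow r$, the sequence $A^nx_0$ converges to a fixed point in $B_r[x_0]$. □

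The next lemma contains the geometric part of the argument.

**Lemma 2.3.** *Assume (C1)–(C4). Let $x^*\in B_r[x_0]$ solve (1), and put $t=\|x^*-x_0\|=r-\varepsilon$. Then the point $x_1$ of Algorithm 1.3 satisfies*
$$\|x_1-x^*\|^2\le\nu(r^2-t^2)\le2\nu r\varepsilon, \tag{6}$$
$$\|x_1-x^*\|^2\le2\mu\nu r\delta\varepsilon+3\varepsilon^2. \tag{7}$$

*Proof.* Put $z=x^*-x_0$ and $w=Ax_0-x_0$. Lemma 2.2 gives $\|w\|\le d$ and $\|z-w\|\le\varphi(t)-d$. The identity
$$\|z-\mu w\|^2=\mu\|z-w\|^2-(\mu-1)\|z\|^2+\mu(\mu-1)\|w\|^2$$
yields
$$\|x_1-x^*\|^2\le\mu(\varphi(t)-d)^2-(\mu-1)t^2+\mu(\mu-1)d^2. \tag{8}$$
Inserting $\varphi(t)-d\le\nu t$ and $\mu-1=\mu\nu$ gives (6).

The right side of (8) also equals
$$\varepsilon^2+\mu(\varphi(t)-t)(\varphi(t)+t-2d).$$
Here $\varphi(t)-t\ge0$ and $\varphi(t)+t-2d\le2\nu r$. Now (4) and $\mu\nu\kappa r\le2$ give (7). □

We can now prove the main result.

**Theorem 2.4.** *Assume (C1)–(C4), and let $\{x_n\}$ be generated by Algorithm 1.3.*

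*(a) Problem (1) has exactly one solution $x^*$ in $B_r[x_0]$. The sequence $\{x_n\}$ stays in this ball and converges to $x^*$.*

*(b) With $\varepsilon=r-\|x^*-x_0\|$,*
$$\|x_n-x^*\|\le\sqrt{2\nu r\varepsilon}\,\big(\gamma-\tfrac12\kappa\varepsilon\big)^{n-1}\qquad(n\ge1).$$
*Thus either $x_1=x^*$, or the convergence is linear with a ratio smaller than $\gamma$. This includes the case $\gamma=1$.*

*(c) For every $n\ge1$,*
$$\|x_n-x^*\|\le\frac dh\,\frac{\gamma^n}{\sqrt n}\,\min\Big\{1,\ 3\delta+\frac7n\Big\}^{1/2}. \tag{9}$$

*(d) If $\delta>0$, then*
$$\|x_n-x^*\|\le(\Lambda+o(1))\frac{\gamma^n}{\sqrt n},\qquad \Lambda=\sqrt{\frac{r(r-d)\delta}{\mathrm e\,h\gamma}},$$
*where the term $o(1)$ depends only on $n,c,d,h$.*

*Proof.* (a), (b) Let $x^*$ be any solution in $B_r[x_0]$, and put $\xi_n=\|x_n-x^*\|$. Since $\|x_1-x_0\|\le\mu d=r$, Lemma 2.2 keeps all iterates in the ball. Hence $\|x_n-x_0\|\le\min\{r,\,r-\varepsilon+\xi_n\}$, and (5) gives, for $n\ge1$,
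$$\xi_{n+1}\le\big(\gamma-\tfrac12\kappa\varepsilon\big)\xi_n,\qquad \xi_{n+1}\le\big(\gamma-\kappa\varepsilon+\tfrac12\kappa\xi_n\big)\xi_n. \tag{10}$$
The first inequality and (6) prove (b). In particular, $x_n\to x^*$. The sequence does not depend on the choice of $x^*$, so the solution is unique.

(c) Recall that $d/h=1/\kappa$. For $n=1$, (3) and (6) give $\xi_1^2\le\nu r^2\le\gamma^2/\kappa^2$. For $n\ge2$, put $b=\kappa(n-1)/\gamma$. By (10),
$$\xi_n^2\le\gamma^{2n-2}\mathrm e^{-b\varepsilon}\xi_1^2. \tag{11}$$
We use the inequalities $\varepsilon\mathrm e^{-b\varepsilon}\le1/(\mathrm eb)$ and $\varepsilon^2\mathrm e^{-b\varepsilon}\le4/(\mathrm eb)^2$. From (6) and (3),
$$\xi_n^2\le\frac{2\nu r\gamma^{2n-1}}{\mathrm e\kappa(n-1)}\le\frac{\gamma^{2n+1}}{\mathrm e\kappa^2(n-1)}\le\frac{\gamma^{2n}}{\kappa^2n}.$$
From (7), $\mu\kappa r\le2$ and $\nu\le\gamma$,
$$\xi_n^2\le\frac{\gamma^{2n}}{\kappa^2}\Big(\frac{4\delta}{\mathrm e(n-1)}+\frac{12}{\mathrm e^2(n-1)^2}\Big)\le\frac{\gamma^{2n}}{\kappa^2}\Big(\frac{3\delta}n+\frac7{n^2}\Big).$$
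Together these prove (9).

(d) If $\varepsilon>n^{-1/2}$, then (11) and $\xi_1\le r$ give $\xi_n=o(\gamma^n/\sqrt n)$ uniformly.

Let $\varepsilon\le n^{-1/2}$. Then $\sum_{j\ge1}\xi_j\le\xi_1/\delta=O(n^{-1/4})$, and $\gamma-\kappa\varepsilon\ge\gamma/2$ for large $n$. The second inequality in (10) therefore gives
$$\xi_n\le(1+o(1))(\gamma-\kappa\varepsilon)^{n-1}\xi_1 .$$
By (7), $\xi_1^2\le(1+o(1))\,2\mu\nu r\delta\varepsilon$. Consequently,
$$\xi_n^2\le(1+o(1))\,2\mu\nu r\delta\,\gamma^{2n-2}\varepsilon\mathrm e^{-2b\varepsilon}\le(1+o(1))\frac{\mu\nu r\delta}{\mathrm e\kappa\gamma}\cdot\frac{\gamma^{2n}}n .$$
The coefficient $\mu\nu r\delta/(\mathrm e\kappa\gamma)$ equals $\Lambda^2$. □

The same factor $\sqrt n$ is gained when the derivative is updated.

**Theorem 2.5.** *Assume (C1)–(C4) with $L>0$ and $\delta>0$. Let $F'$ be $K_1$-Lipschitzian on $B_r[x_0]$. Put $\kappa_1=K_1/\sigma$, and choose $m\ge1$ with $\kappa_1\gamma^m\le\kappa\delta$. Then Algorithm 1.4 is well defined, and*
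$$\|x_n-x^*\|\le C\,\frac{q^n}{\sqrt n}\qquad(n\ge1),$$
*where $C$ depends only on $c,d,\kappa,\kappa_1,m$.*

*Proof.* We keep the notation $t,\varepsilon,\xi_n$. For $x\in B_r[x_0]$, Lemma 2.1 applies to $F'_x$ with
$$\eta'+K_0=\sigma(1-\kappa\|x-x_0\|)\ge\sigma(c+\delta)>0 .$$
Hence $N$ is defined on the ball. We have $x^*=(F'_x+G)^{-1}(F'_xx^*-Fx^*-Tx^*)$, and the projection is nonexpansive. It follows that
$$\xi_{n+1}\le\frac{c+\kappa_1\xi_n/2}{1-\kappa\|x_n-x_0\|}\,\xi_n\qquad(n\ge m). \tag{12}$$

By (9), $\kappa_1\xi_m\le\delta$. Induction in (12) gives $\xi_n\le\theta^{n-m}\xi_m$, where $\theta=(c+\delta/2)/(c+\delta)<1$. Thus $\sum_{n\ge m}\xi_n\le r/(1-\theta)$.

Since $\|x_n-x_0\|\le t+\xi_n$, the fraction in (12) is at most
$$\frac c{1-\kappa t}\Big(1+\frac{\kappa_1\xi_n}{2c}\Big)\Big(1+\frac{\kappa\xi_n}{c+\delta}\Big).$$
Moreover,
$$\frac c{1-\kappa t}=q\Big(1-\frac{\kappa\varepsilon}{1-\kappa t}\Big)\le q\,\mathrm e^{-\kappa\varepsilon}.$$
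Multiplying these estimates and using $\xi_m\le\xi_1\le\sqrt{2r\varepsilon}$, we get
$$\xi_n\le C'q^{n-m}\sqrt\varepsilon\,\mathrm e^{-\kappa\varepsilon(n-m)}\le\frac{C'q^{n-m}}{\sqrt{2\mathrm e\kappa(n-m)}}\qquad(n>m).$$
Enlarging the constant gives the assertion for all $n$. □

**Remark 2.6.** Theorem 2.4 has weaker hypotheses than Theorem 1.2. After $2n$ evaluations of $A$, it replaces the bound $(d/h)\rho^n$ by $(d/h)\gamma^{2n}/\sqrt{2n}$, where $\gamma^2<\rho$.

**Remark 2.7.** Take $H=D=\mathbb R$, $x_0=0$, $Fx=x-d-\kappa x^2/2$, $Tx=-cx$ and $G=0$. Then $A=\varphi$ and $x^*=r$. For $0\le\xi\le r$,
$$r-A(r-\xi)=\big(\gamma-\tfrac12\kappa\xi\big)\xi,\qquad r-N(r-\xi)=\frac{c+\kappa\xi/2}{c+\delta+\kappa\xi}\,\xi ,$$
where the second formula assumes $c+\delta>0$. For $\delta>0$, the two classical iterations started at $0$ therefore have errors of exact order $\gamma^n$ and, if $c>0$, $q^n$. So the bounds of Theorems 2.4 and 2.5 are smaller, by a factor of order at least $\sqrt n$, than every a priori bound valid for those iterations under the same hypotheses. This comparison is asymptotic; for small $n$, (2) may be smaller than (9).

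**Example 2.8.** The test problem of [12] is $Fx=x^2-1$, $Gx=x$, $T=0$, $x_0=1$. We take $D=\mathbb R$. Here $d=1/3$, $h=2/9$, $r=(3-\sqrt5)/2$ and $Ax_0=2/3$. Algorithm 1.3 gives $x_1=1-r=(\sqrt5-1)/2$, which is the exact solution. This is the case $\varepsilon=0$ of Theorem 2.4(b).

## 3. Optimality analysis

In this section $H$ is infinite-dimensional. Fix $\eta,K_0,\beta,K,L$ such that $\sigma>0$ and (C3) holds. Let $\mathcal P$ be the class of problems satisfying (C1)–(C4) with these constants, with $D=H$, $x_0=y_0=0$, and with $F'$ being $K$-Lipschitzian on all of $H$. Lower bounds for $\mathcal P$ hold also for the larger classes covered by Theorem 2.4 and, when $\delta>0$, by Theorem 1.2.

We use the usual information-based notion of a method (see [8, 13]).

**Definition 3.1.** An *$n$-point method* successively examines points $p_0=0,p_1,\dots,p_{n-1}$ and returns a point $p_n$. Each point is an arbitrary deterministic function of the information already obtained.

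* A method of *type I* knows $G$ and $F'_0$, and receives $Fp_j$ and $Tp_j$.
* A method of *type II* knows $F$ and $G$ completely, and receives the germ of $T$ at $p_j$.

We write $\mathcal E_n^{\rm I}$ and $\mathcal E_n^{\rm II}$ for the infimum of $\sup_{\mathcal P}\|p_n-x^*\|$ over the methods of the respective type.

Algorithm 1.3 is of both types, and Algorithm 1.4 is of type II. Type II also covers methods that use generalized derivatives of $T$.

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Put $H_j=\operatorname{span}\{e_0,\dots,e_j\}$, let $P_j$ be the orthogonal projection onto $H_j$, and let $\tau_j(x)=\|x-P_jx\|$. A map is *quadratic* if it has the form $f(x)=\tilde f(x,x)$ with $\tilde f$ symmetric and bilinear. By polarization, $\|f(x)\|\le M\|x\|^2$ for all $x$ implies $\|\tilde f\|\le M$, so that $f'$ is $2M$-Lipschitzian. An example is
$$Q(x)=\langle x,e_0\rangle x-\tfrac12\|x\|^2e_0,\qquad\|Q(x)\|=\tfrac12\|x\|^2 .$$

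The next lemma uses the resisting oracle of [8]. The idea of flattening coordinates near zero to hide derivatives appears in [5].

**Lemma 3.2.** *Let $f,g:\ell^2\to\ell^2$ map $H_j$ into $H_{j+1}$ for every $j$. Suppose that $f$ is quadratic with $\|f(x)\|\le\kappa\|x\|^2/2$, that $g$ is linear with $\|g\|\le c$, and that*
$$a=de_0+f(a)+g(a),\qquad\|a\|<r_1 .$$
*Then $\mathcal E^{\rm I}_n\ge\tau_{n-1}(a)$. If $f=\kappa Q$, then also $\mathcal E^{\rm II}_n\ge\tau_{n-1}(a)$.*

*Proof.* Fix a unit vector $v_0\in H$. For any orthonormal sequence $v_0,v_1,\dots$, let $V:\ell^2\to H$ be the isometry with $Ve_j=v_j$, and put
$$Fx=\eta x-\sigma\big(dv_0+Vf(V^*x)\big),\qquad Gx=K_0x,\qquad Tx=-\sigma Vg(V^*x).$$
This problem belongs to $\mathcal P$, and $G$ and $F'_0=\eta I$ do not depend on $V$. The point $Va$ is a solution of norm less than $r_1$, so $x^*=Va$ by Lemma 2.2.

Run a method of type I. The reply at $p_0$ depends only on $v_0$. When the method chooses $p_j$, $1\le j<n$, select a unit vector $v_j$ orthogonal to $v_0,\dots,v_{j-1},p_1,\dots,p_j$. All later $v_i$ will also be orthogonal to $p_j$. Thus $V^*p_j\in H_{j-1}$, and the reply at $p_j$ is determined by $p_j,v_0,\dots,v_j$.

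After $p_n$ is returned, complete the sequence by vectors $v_n,v_{n+1},\dots$ orthogonal to $p_1,\dots,p_n$. All replies agree with the resulting problem, and
$$\|p_n-Va\|\ge\|V^*p_n-a\|\ge\tau_{n-1}(a).$$

Now let $f=\kappa Q$. We make two changes. First, replace $Vf(V^*x)$ by $\kappa\big(\langle x,v_0\rangle x-\frac12\|x\|^2v_0\big)$. This leaves $F$ unchanged on the range of $V$ and makes it independent of $v_1,v_2,\dots$.

Second, replace $g$ by $g\circ\Theta$, where $\Theta$ applies $s\mapsto\operatorname{sign}(s)\max\{|s|-\zeta,0\}$ to each coordinate and $\zeta>0$ is fixed. Since $\Theta$ is nonexpansive and $\Theta0=0$, the problem remains in $\mathcal P$. Now $T$ vanishes near $0$, and on $B_\zeta[p_j]$ it is determined by $v_0,\dots,v_j$. The same construction therefore gives $\|p_n-Va\|\ge\tau_{n-1}(a)$ for a method of type II.

By (5), the solution $x^*$ of the modified problem satisfies
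$$\|x^*-Va\|\le\big(c+\tfrac12\kappa(r+\|a\|)\big)\|x^*-Va\|+c\|\Theta a-a\| .$$
The first coefficient is less than $c+\kappa(r+r_1)/2=1$. Hence $\|x^*-Va\|\to0$ as $\zeta\to0$, uniformly in $V$. This proves the second assertion. □

Two more lemmas are needed for the exact constant. The first is a special case of Lance's interpolation theorem for nest algebras [7] (see also [6]); we include a proof.

**Lemma 3.3.** *Let $y,z\in\ell^2$ satisfy $\|y\|\le\|z\|$ and $\tau_{j+1}(y)\le\tau_j(z)$ for all $j\ge0$. Then there is a linear operator $U$ with $\|U\|\le1$, $Uz=y$ and $UH_j\subseteq H_{j+1}$ for all $j$.*

*Proof.* Put $\tau_{-1}(x)=\|x\|$. The intervals $I_j(x)=(\tau_j(x)^2,\tau_{j-1}(x)^2]$ are disjoint and have lengths $\langle x,e_j\rangle^2$. Define $J_x:\ell^2\to L^2(0,\infty)$ by
$$J_xe_j=\mathbf 1_{I_j(x)}/\langle x,e_j\rangle,$$
with value $0$ if the denominator vanishes. Then $\|J_x\|\le1$ and $J_xx=\mathbf 1_{(0,\|x\|^2]}$.

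Put $U=J_y^*J_z$. Since $\|y\|\le\|z\|$, we have $Uz=y$. For $i\ge j+2$, the intervals $I_i(y)$ and $I_j(z)$ are disjoint, so $\langle Ue_j,e_i\rangle=0$. □

**Lemma 3.4.** *Let $u\in\ell^2$ be a unit vector with $\tau_0(u)^2\le1/2$. There is a quadratic map $B$ such that $\|B(x)\|\le\|x\|^2$ for all $x$, $\|B(u)\|=1$, and*
$$B(H_j)\subseteq H_j,\qquad\tau_j(B(u))^2\ge4\tau_j(u)^2-6\tau_j(u)^4\qquad(j\ge0).$$

*Proof.* Put $u_j=P_ju/\|P_ju\|$, and write $u_j=\cos\alpha_j\,u_{j-1}+\sin\alpha_j\,e_j$. Then $\cos\alpha_j=\|P_{j-1}u\|/\|P_ju\|\ge1/\sqrt2$.

Set $B(se_0)=s^2e_0$. Once $B$ is defined on $H_{j-1}$, put $z_{j-1}=B(u_{j-1})$ and
$$B(x+se_j)=B(x)-s^2z_{j-1}+2s\langle x,u_{j-1}\rangle e_j\qquad(x\in H_{j-1},\ s\in\mathbb R).$$
Then
$$z_j=\cos2\alpha_j\,z_{j-1}+\sin2\alpha_j\,e_j, \tag{13}$$
so every $z_j$ is a unit vector.

Suppose that $\|B(x)\|\le\|x\|^2$ on $H_{j-1}$. The quadratic form $\langle B(x),z_{j-1}\rangle$ on $H_{j-1}$ has eigenvalues in $[-1,1]$ and takes the value $1$ at $u_{j-1}$. Thus $u_{j-1}$ is an eigenvector with eigenvalue $1$, and
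$$\langle B(x),z_{j-1}\rangle\ge2\langle x,u_{j-1}\rangle^2-\|x\|^2 .$$
It follows that
$$\|B(x+se_j)\|^2=\|B(x)\|^2-2s^2\langle B(x),z_{j-1}\rangle+s^4+4s^2\langle x,u_{j-1}\rangle^2\le(\|x\|^2+s^2)^2 .$$
By induction the bound holds on every $H_j$. Hence $B$ extends continuously to $\ell^2$, and $B(u)=\lim z_j$ is a unit vector.

Finally, $0\le\cos2\alpha_i\le\cos^4\alpha_i$, so (13) gives
$$\|P_jB(u)\|=\prod_{i>j}\cos2\alpha_i\le\|P_ju\|^4 .$$
Therefore $\tau_j(B(u))^2\ge1-(1-\tau_j(u)^2)^4\ge4\tau_j(u)^2-6\tau_j(u)^4$. □

**Theorem 3.5.** *Let $H$ be infinite-dimensional, and let $\Lambda$ be as in Theorem 2.4. The deterministic minimax errors over $\mathcal P$ satisfy the following.*

*(a) If $\delta>0$, then*
$$\frac{\Lambda}{\sqrt{1+\nu}}\le\liminf_{n\to\infty}\frac{\sqrt n\,\mathcal E_n^{\rm I}}{\gamma^n}\le\limsup_{n\to\infty}\frac{\sqrt n\,\mathcal E_n^{\rm I}}{\gamma^n}\le\Lambda .$$

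*(b) If $\delta>0$ and $L=0$, then $\sqrt n\,\gamma^{-n}\mathcal E_n^{\rm I}\to\Lambda$.*

*(c) If $\delta>0$ and $L>0$, then $\mathcal E_n^{\rm II}\asymp q^n/\sqrt n$.*

*(d) If $\delta=0$, then $\mathcal E_n^{\rm I}\asymp1/n$. If also $L>0$, then $\mathcal E_n^{\rm II}\asymp1/n$.*

*Proof.* The upper bounds follow from Theorems 2.4 and 2.5. For the lower bounds, put
$$\varepsilon=\frac{\gamma}{2\kappa n},\qquad s=r-\varepsilon,$$
with $n$ so large that $s>d$. In (a), (c) and (d) we use vectors of the form
$$a=se_0+v,\qquad v=\omega\sqrt{1-\lambda^2}\sum_{j\ge1}\lambda^{j-1}e_j, \tag{14}$$
where $0<\lambda<1$, $\omega>0$ and $\kappa\omega^2/2\le\varphi(s)-s$. For such a vector, $\|v\|=\omega$ and $\tau_{n-1}(a)=\omega\lambda^{n-1}$. Moreover, (4) gives
$$\|a\|^2\le s^2+(r_1-s)^2<r_1^2 .$$
We also use the isometries $U_\psi$ defined by
$$U_\psi e_0=\cos\psi\,e_0+\sin\psi\,e_1,\qquad U_\psi e_j=e_{j+1}\quad(j\ge1).$$

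(a) Put $\lambda=c+\kappa s$ and $\Phi=\varphi(s)-d$, so that $\Phi>s-d>0$. By the intermediate value theorem, there is $\omega>0$ such that $M:=\Phi-\kappa\omega^2/2$ is positive and
$$M^2=(s-d)^2+(1-\lambda^2)\omega^2. \tag{15}$$
In particular $M\ge s-d$, which means that $\kappa\omega^2/2\le\varphi(s)-s$.

Choose $\psi$ with $M\cos\psi=s-d$ and $M\sin\psi=\omega\sqrt{1-\lambda^2}$. The vector (14) satisfies
$$\kappa Q(a)+ca=Me_0+\lambda v,\qquad U_\psi(Me_0+\lambda v)=a-de_0 .$$
Lemma 3.2, with $f=\kappa U_\psi Q$ and $g=cU_\psi$, gives $\mathcal E_n^{\rm I}\ge\omega\lambda^{n-1}$.

Since $\kappa\Phi=(\lambda^2-c^2)/2$, expanding (15) gives
$$\Big(1-\frac{\lambda^2+c^2}2\Big)\omega^2\ge\Phi^2-(s-d)^2\ge2(s-d)\big(\delta\varepsilon+\tfrac12\kappa\varepsilon^2\big). \tag{16}$$
The coefficient of $\omega^2$ tends to $1-(\gamma^2+c^2)/2\le1-\nu^2=(1+\nu)d/r$. Also, $(\lambda/\gamma)^{2n-2}=(1-\frac1{2n})^{2n-2}\to1/\mathrm e$. Hence
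$$(\mathcal E_n^{\rm I})^2\ge(1-o(1))\,\frac{2r(r-d)\delta\varepsilon}{(1+\nu)d}\cdot\frac{\gamma^{2n-2}}{\mathrm e}=(1-o(1))\,\frac{\Lambda^2}{1+\nu}\cdot\frac{\gamma^{2n}}n .$$

(b) Here $c=0$. Put $\lambda=\kappa s<\gamma$. For large $n$, define $b_0\in(0,1/2)$ by
$$2sd\Big(1-\sqrt{1-b_0^2}\Big)=\big(\tfrac12\kappa s^2\big)^2-(s-d)^2. \tag{17}$$
By (4), the right side is $(1+o(1))\,2(r-d)\delta\varepsilon$. Thus
$$s^2b_0^2=(1+o(1))\,\frac{2r(r-d)\delta\varepsilon}d .$$
Put $b_{j+1}=\lambda b_j\sqrt{1-3b_j^2/2}$, and
$$u=\sqrt{1-b_0^2}\;e_0+\sum_{j\ge1}\sqrt{b_{j-1}^2-b_j^2}\;e_j,\qquad a=su,\qquad y=\frac{2(a-de_0)}{\kappa s^2}.$$
Then $\|u\|=1$ and $\tau_j(u)=b_j$. Equation (17) says that $\|y\|=1$.

Take $B$ from Lemma 3.4. For every $j\ge0$,
$$\tau_{j+1}(y)^2=\frac{4b_{j+1}^2}{\lambda^2}=4b_j^2-6b_j^4\le\tau_j(B(u))^2 .$$
Lemma 3.3 provides an operator $U$ with $UB(u)=y$. For $f=\frac12\kappa UB$ we have $f(a)=a-de_0$, and $\|a\|=s<r_1$. Lemma 3.2 with $g=0$ gives $\mathcal E_n^{\rm I}\ge sb_{n-1}$.

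Since $\sum_jb_j^2\le b_0^2/(1-\gamma^2)\to0$, we have $b_{n-1}=(1-o(1))\,b_0\lambda^{n-1}$. Therefore
$$(\mathcal E_n^{\rm I})^2\ge(1-o(1))\,\frac{2r(r-d)\delta\varepsilon}d\cdot\frac{\gamma^{2n-2}}{\mathrm e}=(1-o(1))\,\Lambda^2\,\frac{\gamma^{2n}}n .$$

(c) Put $\lambda=c/(1-\kappa s)<1$ and $\omega=\lambda s\sin\psi/\sqrt{1-\lambda^2}$. For large $n$ we have $0<\varphi(s)-s<cs$. By continuity, some $\psi\in(0,\pi/2)$ therefore satisfies
$$\tfrac12\kappa\omega^2+cs(1-\cos\psi)=\varphi(s)-s. \tag{18}$$
The vector (14) then satisfies $a=de_0+\kappa Q(a)+cU_\psi a$. Indeed, the $e_0$-component of this equation is (18). The remaining components read
$$(1-\kappa s)v=cs\sin\psi\,e_1+cU_\psi v,$$
which holds by the choice of $\lambda$ and $\omega$. Lemma 3.2 gives $\mathcal E_n^{\rm II}\ge\omega\lambda^{n-1}$.

Since $\omega\ge cs\sin\psi$, we have $cs(1-\cos\psi)\le cs\sin^2\psi\le\omega^2/(cs)$. By (18) and (4),
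$$\Big(\frac\kappa2+\frac1{cs}\Big)\omega^2\ge\delta\varepsilon+\tfrac12\kappa\varepsilon^2. \tag{19}$$
Thus $\omega$ is at least a positive multiple of $n^{-1/2}$. Furthermore, $\lambda/q=(1+\kappa\varepsilon/(c+\delta))^{-1}$, so $(\lambda/q)^{n-1}$ has a positive limit. This proves (c).

(d) The constructions in (a) and (c), including (16) and (19), remain valid for $\delta=0$. In both, $\omega$ is now at least a positive multiple of $1/n$, and $\lambda^{n-1}$ has a positive limit. □

For the problem treated by Uko [14], the optimal constant has a simple form.

**Corollary 3.6.** *Let $H$ be infinite-dimensional, $T=0$, $L=0$ and $h<1/2$, and put $\gamma=1-\sqrt{1-2h}$. Among deterministic $n$-point methods of type I, the minimax error is*
$$(1+o(1))\,\frac dh\sqrt{\frac{\gamma(1-\gamma)}{\mathrm e\,(2-\gamma)}}\;\frac{\gamma^n}{\sqrt n},$$
*and Algorithm 1.3 attains it up to the factor $1+o(1)$.*

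*Proof.* The problems constructed for Theorem 3.5(b) have $T=0$. Substitute $r=\gamma/\kappa$, $r-d=\gamma r/2$ and $h=\gamma(2-\gamma)/2$ in $\Lambda$, and apply Theorem 2.4(d). □

**Remark 3.7.** Since $\nu<1$, Theorem 3.5(a) shows that Algorithm 1.3 is asymptotically within a factor $\sqrt2$ of the best type I method whenever $\delta>0$. We have not determined the exact constants for $L>0$ or for $\delta=0$. The lower bounds do not cover randomized methods or a fixed finite dimension.
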